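# One Spare Internal-Model State Breaks the Modularity of a Two-Layer Optimal Output Consensus Controller under Sinusoidal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal output consensus controller of Zhang, Liu and Ji has two layers. A distributed coordinator computes the optimum, and each second-order nonlinear agent tracks it using an adaptive internal model and a dynamic gain. This paper asks whether the lower layer works with every convergent coordinator. We assume that the steady-state input is a nonconstant trigonometric polynomial which the internal model can reproduce, and that the gain is positive and dominates the nonlinearity. The agent is shown to tolerate all $C^1$ perturbations of its reference below a slowly varying, vanishing envelope if and only if the internal model has minimal order or the envelope is square integrable. Otherwise, for every such plant, design and initial state, a Baire-generic perturbation makes the plant state unbounded and prevents output convergence. One spare state and an arbitrarily small multiple of $(1+t)^{-1/2}$ are enough. A nonlinear damping term restores convergence of the plant state.

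## I. Introduction

In optimal output consensus, networked agents must steer their outputs to the minimizer of a sum of private costs. A common design separates optimization from control: a coordinator generates a reference for each agent, and a local controller tracks it [1], [2]. Zhang, Liu and Ji [1] carried out this design for uncertain second-order agents on unbalanced digraphs. Their coordinator follows [3]. Their lower layer combines a dynamic gain with an adaptive internal model of the type developed in [4]–[6].

This architecture suggests that the coordinator can be exchanged or perturbed as long as it still converges. The proof in [1], however, uses exponential convergence. A second feature of [1] is that the required internal-model order depends on the optimum, which no agent knows beforehand, so a cautious designer may end up with spare states. In [1], minimal order is needed only for parameter convergence. We show that it also decides whether the coordinator can be exchanged.

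Parameter drift and bursting under insufficient excitation are classical [7]–[9], as is the robustness that persistent excitation provides [10]. The closest negative result we know is Tsakalis's general bursting scenario [11], which bounds the worst-case performance of estimation algorithms from below. On the design side, Marino and Tomei [12] treat exosystems of unknown order, and Mejia Uzeda and Broucke [13], [14] locate the loss of robustness in the unexcited subspace and modify the adaptation there. Recent schemes identify the plant order [15] or the number of frequencies [16] online.

These results do not settle the question for the controller of [1]. Its regressor is generated inside the loop, and the error that moves its parameters also raises its stabilizing gain. A vanishing perturbation must therefore move the parameters in a destabilizing direction faster than the gain responds. The contributions are as follows.

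1) We give a necessary and sufficient condition for the lower layer to tolerate vanishing reference perturbations. The main part is necessity, which holds for every plant and design satisfying Assumptions 2 and 3 below. We know of no earlier characterization of this kind for an adaptive internal model.

2) We identify the mechanism. A weak tone close to a disturbance frequency moves a spare pole far into the right half-plane at an arbitrarily small cost in gain. Vanishing communication errors in the original coordinator can produce the resulting failure while every reference still converges to the optimum.

3) We show that one additional damping term makes the plant state converge for every convergent reference, whatever the number of spare states.

Sections II and III give the tools and the problem. Section IV contains the results, Section V two examples, and Section VI the conclusion. The longer proofs are in the appendices.

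*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ the $L^2$ norm, and $\mathrm j=\sqrt{-1}$. A trigonometric polynomial may have arbitrary real frequencies. The mean of an almost periodic function $F$ is $\langle F\rangle$. The letter $C$ denotes positive constants that may change between occurrences. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

## II. Preliminaries

### A. Persistent Excitation

**Lemma 1** ([17]). Let $\theta$ be a bounded continuous function with values in a Euclidean space $V$. Suppose that $\int_t^{t+T_0}\theta\theta^{\mathrm T}\ge cI$ on $V$ for some $T_0,c>0$ and all $t$. Then $\dot\psi=-a\theta\theta^{\mathrm T}\psi$ is uniformly exponentially stable on $V$ for every $a>0$.

A vector trigonometric polynomial satisfies this hypothesis on the span of its values, because its time averages converge uniformly.

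### B. Invariant Sets

A vector $F$ is *tangent* to a closed set $\mathcal A\subset\mathbb R^d$ at $Z\in\mathcal A$ if $\liminf_{\tau\downarrow0}\operatorname{dist}(Z+\tau F,\mathcal A)/\tau=0$. The tangent vectors at $Z$ form a closed cone.

**Lemma 2** (Nagumo, see [18]). Let $F$ be locally Lipschitz on an open set $O$ and tangent to $\mathcal A$ at every point of $\mathcal A\cap O$. A solution of $\dot Z=F(Z)$ starting in $\mathcal A\cap O$ remains in $\mathcal A$ as long as it exists in $O$.

### C. Cyclic Projections

**Lemma 3** ([19]). Cyclic orthogonal projections onto finitely many affine subspaces with a common point converge to the orthogonal projection onto their intersection.

## III. Problem Formulation

The $N\ge2$ agents and the exosystem are
$$\dot x_{i1}=x_{i2},\quad \dot x_{i2}=f_i(x_i,v,w)+b_iu_i,\quad y_i=x_{i1},\quad \dot v=Sv. \tag{1}$$
Here $f_i$ is smooth, and $b_i>0$, $w$, $S$ and $v(0)$ are fixed but unknown. Agent $i$ has a cost $c_i:\mathbb R\to\mathbb R$, and $s^\star$ minimizes $\sum_i c_i$. On a digraph with weights $a_{ij}$ and Laplacian $\mathcal L$, the coordinator of [1] is
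$$\dot y_i^r=-\frac{\nabla c_i(y_i^r)}{\xi_i^i}-\beta_1\varsigma_i-\beta_2z_i,\quad \dot z_i=\beta_1\varsigma_i,\quad \dot\xi_i=-\sum_ja_{ij}(\xi_i-\xi_j), \tag{2}$$
where $\varsigma=\mathcal Ly^r$, $z_i(0)=0$, and $\xi_i(0)$ is the $i$th unit vector of $\mathbb R^N$.

**Assumption 1.** The digraph is strongly connected, the costs are strongly convex with globally Lipschitz gradients, and $\beta_1,\beta_2$ are chosen as in [1, Theorem 1].

By that theorem and its proof, $\xi_i^i$ stays positive and has a positive limit, and $y_i^r-s^\star$ and $\dot y_i^r$ decay exponentially.

The lower layer is decentralized, so we drop the index $i$. It reads
$$\begin{aligned}u&=-k\rho(\vartheta)\vartheta+\Psi^{\mathrm T}\eta,\qquad \vartheta=x_2+\gamma(x_1-y^r),\\ \dot\eta&=M\eta+Gu,\qquad \dot\Psi=-\eta\vartheta,\qquad \dot k=\rho(\vartheta)\vartheta^2,\end{aligned} \tag{3}$$
with $M\in\mathbb R^{n\times n}$ Hurwitz and $(M,G)$ controllable. Put $x^\star=(s^\star,0)$.

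**Assumption 2.** The eigenvalues of $S$ are semisimple with zero real parts. The steady-state input is a nonconstant trigonometric polynomial
$$u^\star(t)=-b^{-1}f(x^\star,v(t),w)=\sum_{\alpha\in\Omega}u_\alpha\mathrm e^{\mathrm j\alpha t},\qquad u_\alpha\ne0, \tag{4}$$
and $n\ge|\Omega|$.

We call $h=n-|\Omega|$ the number of *spare states*. The internal model is *minimal* if $h=0$.

**Assumption 3.** We have $\gamma\ge1$ and $k(0)>0$, and $\rho\ge1$ is smooth. There is a continuous nondecreasing function $L\ge1$ such that, for all $x,t,\vartheta$,
$$|\partial_xf(x,v(t),w)|\le CL(|x|),\qquad L(48|\vartheta|)^2\le C\rho(\vartheta). \tag{5}$$

*Remark 1.* The input $u^\star$ is a trigonometric polynomial whenever $f(x^\star,v,w)$ is polynomial in $v$, as assumed in [1]. Condition (5) is an explicit version of the requirement in [1] that $\rho$ be large enough. Every smooth $f$ admits such a $\rho$. For cubic $f$, the choice $\rho=1+\vartheta^4$ made in [1] qualifies.

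A reference $y^r\in C^1[0,\infty)$ is called *convergent* if
$$\varepsilon(t):=|y^r(t)-s^\star|+|\dot y^r(t)|\to0,$$
and *exponentially convergent* if $\varepsilon$ decays exponentially.

An *envelope* is a positive $C^3$ function $\phi$ with $\phi\to0$ and $\phi^{(l)}/\phi\to0$ for $l=1,2,3$. Examples are the positive multiples of $(1+t)^{-a}$, $a>0$. Define
$$\mathcal B_\phi=\{\delta\in C^1[0,\infty):\ \delta(0)=0,\ |\delta|+|\dot\delta|\le\phi\}.$$
Under $C^1$ convergence on compact intervals, this set is completely metrizable.

**Problem 1.** Let $y_0^r$ be exponentially convergent, for instance the output of (2). For which orders $n$ and envelopes $\phi$ does (3) achieve $x(t)\to x^\star$ for every reference $y_0^r+\delta$ with $\delta\in\mathcal B_\phi$?

## IV. Main Results

### A. Error System

Let $\Theta(s)=(sI-M)^{-1}G$ and $m(s)=\det(sI-M)$. The steady state of $\eta$ is
$$\theta(t)=\sum_{\alpha\in\Omega}\theta_\alpha\mathrm e^{\mathrm j\alpha t},\qquad \theta_\alpha=u_\alpha\Theta(\mathrm j\alpha)\ne0.$$
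Let $V$ be the span of its values, and let $\Pi$ be the orthogonal projector onto $V^\perp$. By controllability,
$$\Psi\mapsto p_\Psi(s):=\det(sI-M-G\Psi^{\mathrm T})=m(s)\big(1-\Psi^{\mathrm T}\Theta(s)\big)$$
is an affine bijection onto the real monic polynomials of degree $n$.

The correct parameters form the affine space $\mathcal P=\{\Psi:\Psi^{\mathrm T}\theta\equiv u^\star\}$, which is parallel to $V^\perp$. With $p_\star(s)=\prod_{\alpha\in\Omega}(s-\mathrm j\alpha)$, we have $\Psi\in\mathcal P$ exactly when $p_\Psi=p_\star q_\Psi$ for a polynomial $q_\Psi$. Thus $\Psi\mapsto q_\Psi$ identifies $\mathcal P$ with the real monic polynomials of degree $h$.

Since $\Pi\Theta(\mathrm j\alpha)=0$ for $\alpha\in\Omega$, the vector $B=m\Pi\Theta/p_\star$ is polynomial, and
$$q_\Psi(s)-q_{\Psi'}(s)=-(\Psi-\Psi')^{\mathrm T}B(s),\qquad \Psi,\Psi'\in\mathcal P. \tag{6}$$

Write the adaptive parameter as $\Psi=\hat\Psi+\psi$, with $\hat\Psi\in\mathcal P$ and $\psi\in V$. Set
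$$e=x_1-s^\star,\quad \tilde y=y^r-s^\star,\quad \bar\eta=\eta-\theta,\quad \tilde\eta=\bar\eta-G\vartheta/b,$$
$$X=(\bar\eta,\psi),\qquad Z=(\hat\Psi,k),$$
$$g=b^{-1}\big[f(x,v,w)-f(x^\star,v,w)+\gamma x_2-\gamma\dot y^r\big].$$
For any input $u$,
$$\dot e=-\gamma e+\vartheta+\gamma\tilde y,\quad \dot{\tilde\eta}=M\tilde\eta+MG\vartheta/b-Gg,\quad \dot\vartheta=b(u-u^\star+g). \tag{7}$$

**Lemma 4.** Let Assumptions 2 and 3 hold and let $\varepsilon$ be bounded. Put $A(e)=(12\gamma e)^2L(12\gamma|e|)^2$ and $D=A(e)+|\tilde\eta|^2+g^2$. Then
$$g^2\le C\big(A(e)+\rho\vartheta^2+\varepsilon^2\big), \tag{8}$$
and there is a $C^1$ function $U(e,\tilde\eta)$ such that
$$e^2+|\tilde\eta|^2\le U\le CD,\qquad \dot U\le-D+C(\rho\vartheta^2+\varepsilon^2). \tag{9}$$

*Proof.* See Appendix A. ∎

Fix $\Psi^*\in\mathcal P$ and put $d=\Psi^{*\mathrm T}\bar\eta+g$, so that $d^2\le C(D+\vartheta^2)$. Under (3),
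$$\dot\vartheta/b=-k\rho\vartheta+(\Psi-\Psi^*)^{\mathrm T}\eta+d. \tag{10}$$
Hence $W_0=\vartheta^2/(2b)+|\Psi-\Psi^*|^2/2$ satisfies
$$\dot W_0=-k\rho\vartheta^2+\vartheta d. \tag{11}$$
For a large constant $k_*$, we recover the basic estimate of [1]:
$$\frac{\mathrm d}{\mathrm dt}\Big[U+W_0+\tfrac12(k-k_*)^2\Big]\le-\rho\vartheta^2-\tfrac12D+C\varepsilon^2. \tag{12}$$
In particular, solutions exist for all $t\ge0$.

### B. Sufficient Conditions

**Theorem 1.** Let Assumptions 2 and 3 hold and let $y^r$ be convergent. The following statements hold for every initial state.

i) If $\varepsilon\in L^2$, then $x-x^\star$ and $X$ belong to $L^2$ and tend to zero, and $Z$ has a finite limit.

ii) If $h=0$, then $x\to x^\star$, $X\to0$ and $u-u^\star\to0$, however slowly $\varepsilon$ decays.

*Proof.* i) By (12), all states are bounded and $e,\vartheta,\tilde\eta,g\in L^2$. The first three have bounded derivatives and so tend to zero. This gives the claims for $x$ and $\bar\eta$. Since $\dot Z=(-\Pi\bar\eta\vartheta,\rho\vartheta^2)$ is integrable, $Z$ converges.

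By (10), $\bar\psi=\psi-\theta\vartheta\in V$ satisfies $\dot{\bar\psi}+b\theta\theta^{\mathrm T}\bar\psi\in L^2$. Lemma 1 shows that $\bar\psi$, and hence $\psi$, belongs to $L^2$ and tends to zero.

ii) See Appendix B. ∎

Part ii) does not assert that $k$ is bounded.

### C. Necessity

**Theorem 2.** Let Assumptions 2 and 3 hold with $h\ge1$. Let $y_0^r$ be exponentially convergent, and let $\phi\notin L^2$ be an envelope. For every initial state, there is a dense $G_\delta$ set of perturbations $\delta\in\mathcal B_\phi$ for which the reference $y_0^r+\delta$ gives
$$\limsup_{t\to\infty}|x(t)|=\infty,\qquad \limsup_{t\to\infty}|y(t)-s^\star|\ge c_*. \tag{13}$$
The constant $c_*>0$ is independent of $\phi$, $y_0^r$ and the initial state $(x,\eta,\Psi,k)(0)$.

Together, Theorems 1 and 2 solve Problem 1: **all perturbations in $\mathcal B_\phi$ are tolerated if and only if $h=0$ or $\phi\in L^2$.**

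The proof of Theorem 2 takes four steps, and its hypotheses are in force throughout.

**Step 1. The attainable limits.** Call a reference *admissible* if it belongs to $y_0^r+\mathcal B_\phi$ and is exponentially convergent. Fix an admissible reference and a time $\bar t$. A *continuation* is an admissible reference that agrees with it on $[0,\bar t]$.

By Theorem 1, each continuation produces a limit $Z(\infty)$. Let $\mathcal A\subset\mathcal P\times[k(0),\infty)$ be the closure of the set of these limits. It is nonempty.

For each continuation there is a sequence of times $T\to\infty$ along which
$$\sup_{[T,T+1]}\big(|x-x^\star|+|X|+\varepsilon\big)=o(\phi(T)). \tag{14}$$
Indeed, $E=|x-x^\star|+|X|$ belongs to $L^2$ and $\phi$ does not, so $\liminf E/\phi=0$. Also $\varepsilon=o(\phi)$, and $\dot E\le C(E+\varepsilon)$ almost everywhere. Gronwall's inequality gives (14).

**Step 2. The drift caused by a weak tone.** Define
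$$H(s)=\sum_{\alpha\in\Omega}\frac{|\theta_\alpha|^2}{s-\mathrm j\alpha}.$$
For $\Psi\in\mathcal P$ and real $\omega\notin\Omega$ with $q_\Psi(\mathrm j\omega)\ne0$, put
$$F_\omega(\Psi,k)=\left(\operatorname{Re}\Big[\big(\rho(0)k+H(\mathrm j\omega)\big)\frac{B(\mathrm j\omega)}{q_\Psi(\mathrm j\omega)}\Big],\ \rho(0)\right). \tag{15}$$

**Lemma 5.** The field $F_\omega$ is tangent to $\mathcal A$ at every point of $\mathcal A$ where it is defined.

*Proof.* See Appendix C. ∎

Since $u^\star$ is nonconstant, $\Omega$ contains some $\omega_1>0$. Multiply (15) by $|\omega-\omega_1|/|\theta_{\omega_1}|^2$ and let $\omega\to\omega_1$ from either side. The limits are $\pm(\operatorname{Im}[B/q_\Psi](\mathrm j\omega_1),0)$. By (6), this means that both vectors
$$\pm\big(\nabla_\Psi\arg q_\Psi(\mathrm j\omega_1),\,0\big) \tag{16}$$
are tangent to $\mathcal A$ wherever $q_\Psi(\mathrm j\omega_1)\ne0$. The gradient is taken within $\mathcal P$. These directions leave the gain unchanged.

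**Step 3. Reaching a destabilizing parameter.**

**Lemma 6.** There is a constant $C_0$, depending only on $M$, $G$ and $\Omega$, with the following property. For an unbounded set of values of $k$ and every $\Lambda\ge1$, the set $\mathcal A$ contains a point $(\Psi,k)$ with $G^{\mathrm T}\Psi=\Lambda$ and $|\Psi|<C_0\Lambda$.

*Proof.* (a) *Projections.* Let $r$ be a product of distinct factors $s^2+\omega^2$, with $\omega>0$, $\omega\notin\Omega$ and $\deg r\le h$. The empty product is allowed. Let $P_r$ be the orthogonal projection onto $\mathcal P_r=\{\Psi\in\mathcal P:r\text{ divides }q_\Psi\}$. We claim that $\mathcal A$ is invariant under
$$Q_r(\Psi,k)=\Big(P_r\Psi,\ \sqrt{k^2+|\Psi-P_r\Psi|^2}\Big).$$

First take $r=s^2+\omega^2$ and $\Psi\notin\mathcal P_r$. The flow of $F_\omega$ stays in $\mathcal A$ by Lemmas 2 and 5. By (6), $\dot\Psi$ is normal to $\mathcal P_r$, so $P_r\Psi$ is constant. Also $(\Psi-P_r\Psi)^{\mathrm T}B(\mathrm j\omega)=-q_\Psi(\mathrm j\omega)$, and $H(\mathrm j\omega)$ is purely imaginary. Therefore
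$$(\Psi-P_r\Psi)^{\mathrm T}\dot\Psi=-\rho(0)k=-k\dot k.$$
Thus $k^2+|\Psi-P_r\Psi|^2$ is conserved while $k$ increases at a constant rate. The solution tends in finite time to the image of its starting point under $Q_r$, and this image lies in the closed set $\mathcal A$.

For general $r$, apply the maps belonging to its factors cyclically. Each preserves $k^2+|\Psi-\Psi'|^2$ for every $\Psi'\in\mathcal P_r$. Lemma 3 then proves the claim.

(b) *Motion at constant gain.* Fix such an $r$, of degree $h-1$ if $h$ is odd and $h-2$ if $h$ is even. We show that if $\mathcal A$ meets $\mathcal P_r\times\{k\}$, then it contains that set.

The smooth map $Q_r$ fixes $\mathcal P_r\times(0,\infty)$, and its derivative there is the orthogonal projection onto the directions of that set. So the vectors (16), with the gradient now taken within $\mathcal P_r$, are tangent to $\mathcal A\cap(\mathcal P_r\times\mathbb R)$. Lemma 2 applies to both signs.

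If $h$ is odd, $\mathcal P_r$ is the line $q=r(s)(s+a_0)$. The derivative of $\arg(\mathrm j\omega_1+a_0)$ never vanishes, so the two orbits cover the line.

If $h$ is even, $\mathcal P_r$ is the plane $q=r(s)(s^2+a_1s+a_0)$. The affine map $\Psi\mapsto q_\Psi(\mathrm j\omega_1)$ takes this plane bijectively onto $\mathbb C$. The level sets of its argument are rays from the point $(a_1,a_0)=(0,\omega_1^2)$. The gradient orbits are therefore the full circles about this point, in the Euclidean metric of $\Psi$.

The half-line $\{a_1=0,\ a_0>0\}$ contains the center and meets every such circle. All but finitely many of its points are one-point sets $\mathcal P_{r'}$, with $r'=r(s)(s^2+a_0)$ as in (a). Moving to one of them along the half-line by $J$ nearly equal projections raises $k^2$ by $O(1/J)$. Since $\mathcal A$ is closed, it contains the whole half-line at the same $k$. The circles then fill the plane.

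(c) *Large gains.* The coordinate $k$ is unbounded on $\mathcal A$. If $h=1$, take $\omega>0$ outside $\Omega$. Then $|q_\Psi(\mathrm j\omega)|\ge\omega$, so the flow of $F_\omega$ exists forever and $k\to\infty$. If $h\ge2$, apply $Q_{s^2+\omega^2}$ to a fixed point of $\mathcal A$ and let $\omega\to\infty$. The projection distance diverges, because monic polynomials with bounded coefficients have bounded roots.

Applying $Q_r$ and then (b), we obtain $\mathcal P_r\times\{k\}\subset\mathcal A$ for an unbounded set of $k$.

Finally, choose $q_\Psi=r(s)s^{h-1-\deg r}(s-\lambda)$. The roots of $p_\Psi$ sum to $\lambda$, so $G^{\mathrm T}\Psi=\lambda-\operatorname{tr}M$. With $\lambda=\Lambda+\operatorname{tr}M$, the vector $\Psi\in\mathcal P_r$ is an affine function of $\Lambda$. This gives $C_0$. ∎

**Step 4. Bursts.**

**Lemma 7.** For every $R\ge1$, there is a continuation along which, after time $\bar t$, the quantity $x_2+\gamma e$ reaches $R$ and $|e|$ is at least $c_R$ at some time. The constant $c_R>0$ depends only on $R$, the plant (including $v$ and $s^\star$), and $M,G,\gamma,\rho$.

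*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Put $c_*=c_1/2$. For an integer $J\ge1$, let $O_J\subset\mathcal B_\phi$ consist of the perturbations for which $|x_2+\gamma e|>J$ at some time $t>J$. Let $O_J'$ consist of those for which $|e|>c_*$ at some time $t>J$. Both sets are open, by continuous dependence.

To prove density, take $\delta\in\mathcal B_\phi$, $\bar t>J$ and $\epsilon\in(0,1)$. Multiply $(1-\epsilon)\delta$ by a compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[0,\bar t]$, whose slope is at most $\epsilon$ in magnitude. The result lies in $\mathcal B_\phi$ and defines an admissible reference. Lemma 7, with $R=J+1$ and with $R=1$, gives elements of $O_J$ and $O_J'$ that equal $(1-\epsilon)\delta$ on $[0,\bar t]$.

By Baire's theorem, $\bigcap_J(O_J\cap O_J')$ is dense, and its elements satisfy (13). ∎

### D. Communication Errors and a Remedy

**Corollary 1.** Let Assumption 1 hold, and let agent $i$ satisfy Assumptions 2 and 3 with a spare state. For every envelope $\phi\notin L^2$ and every initial state, there is a continuous error $\mathbf n(t)\in\mathbb R^N$ with $|\mathbf n|\le\phi$ that has the following effect. When $\varsigma=\mathcal Ly^r+\mathbf n$ in (2), all references converge to $s^\star$ and those of the other agents are unchanged, but agent $i$ satisfies (13).

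*Proof.* Let $(y_0^r,z_0)$ be the error-free solution of (2). Obtain $y^r$ by adding to its $i$th reference a perturbation given by Theorem 2 for the envelope $c\phi$. Define
$$\dot z_j=-\beta_2z_j-\dot y_j^r-\nabla c_j(y_j^r)/\xi_j^j,\quad z(0)=0,\qquad \mathbf n=\dot z/\beta_1-\mathcal Ly^r.$$
Then $(y^r,z)$ solves the perturbed coordinator. The pair $(y_0^r,z_0)$ satisfies the same relations with $\mathbf n=0$. Thus $z-z_0$ is the response of a stable filter to an input bounded by $Cc\phi$. Since $\dot\phi/\phi\to0$, it follows that $|\mathbf n|\le Cc\phi$, with $C$ independent of $c$. Choose $c\le1/C$. ∎

The failure can be removed by nonlinear damping in the sense of [20].

**Theorem 3.** Let Assumptions 2 and 3 hold, and replace the input in (3) by
$$u=-k(1+|\Psi|^2)\rho(\vartheta)\vartheta+\Psi^{\mathrm T}\eta.$$
Then Theorem 1 i) remains true. Moreover, $x\to x^\star$ for every $h\ge0$, every initial state and every convergent reference.

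*Proof.* The new term adds a nonpositive quantity to (11), so (12) and the proof of Theorem 1 i) still apply. By (7) and Young's inequality,
$$\vartheta\dot\vartheta/b\le-\tfrac k2\rho\vartheta^2+\tfrac Ck(1+D+\vartheta^2). \tag{17}$$
If $k\to\infty$, then (9) and (17) show that $W=U+\vartheta^2/(2b)$ eventually satisfies $\dot W\le-W/C+o(1)$. Hence $W\to0$.

If $k$ is bounded, then $\rho\vartheta^2\in L^1$, and (9) gives $U\to0$. By (8) and (17), $\frac{\mathrm d}{\mathrm dt}\vartheta^2\le C+C\rho\vartheta^2$. For every $\epsilon>0$, therefore,
$$\vartheta(t)^2\le\epsilon^{-1}\int_{t-\epsilon}^t\vartheta^2+C\epsilon+o(1),$$
so $\vartheta\to0$. In both cases $x\to x^\star$. ∎

*Remark 2.* Theorem 3 does not assert that $\Psi$ and $k$ are bounded when $\varepsilon\notin L^2$. Theorem 2 does not contradict [1], whose unperturbed coordinator is covered by Theorem 1 i). Its genericity is topological, so it gives no probability of failure under random noise.

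## V. Illustrative Examples

We apply the theorems to the two plants of [1]. Both are cubic, and we take $\rho=1+\vartheta^4$.

### A. Example 1

Let
$$\dot x_2=-x_1x_2+\mu_1x_2(1-x_1^2)+bu+A_w\sin\omega_1t,\qquad A_w\ne0.$$
Here $\Omega=\{\pm\omega_1\}$. With $n=2$, as in [1], the agent converges for every convergent reference.

Suppose that a third state is added to allow for a constant load, and that the load is absent. Theorem 2 then applies. Now $q_\Psi=s+a$, the vector $B$ is constant, and the flow of (15) is
$$\frac{\mathrm da}{\mathrm d\tau}=-\frac{|B|^2}{a^2+\omega^2}\left(ka+\frac{2\omega^2|\theta_{\omega_1}|^2}{\omega_1^2-\omega^2}\right),\qquad \frac{\mathrm dk}{\mathrm d\tau}=1.$$
The first term pulls the spare pole $-a$ toward zero. For $\omega$ just below $\omega_1$, the second pushes it to the right arbitrarily fast relative to the growth of $k$.

### B. Example 2

Let
$$m_0\ddot y+\kappa_1y+\kappa_2y^3+\mu_1\dot y+\mu_2\dot y^3+A_wv_2(1-v_1^2)=u,$$
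with positive coefficients and $v=(\sin t,\cos t)$. Then
$$u^\star=\kappa_1s^\star+\kappa_2(s^\star)^3+\tfrac14A_w(3\cos t+\cos3t).$$
Thus $|\Omega|=5$ if $s^\star\ne0$, and $|\Omega|=4$ if $s^\star=0$.

To satisfy Assumption 2 without knowing $s^\star$, the agent needs $n\ge5$. With $n=5$, it tolerates every convergent reference exactly when $\sum_j\nabla c_j(0)\ne0$. Its robustness therefore depends on the private costs of the other agents. With $n>5$, Theorem 2 applies for every value of $s^\star$.

## VI. Conclusion

Under Assumptions 2 and 3, the lower layer of [1] works with every convergent reference exactly when its internal model is minimal. With a spare state, square integrability of the envelope is the exact threshold, and nonlinear damping removes this restriction for the plant state. Constant steady-state inputs, random perturbations and the time needed to produce a burst are left open.

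## Appendix A: Proof of Lemma 4

We use the change of supply function of [21]. Put $a(r)=r^2L(r)^2$, so that $A(e)=a(12\gamma|e|)$. By (5) and $L(|s^\star|+r)\le CL(2r)$,
$$g^2\le C\big(a(2|x-x^\star|)+\varepsilon^2\big).$$
Since $|x-x^\star|\le3\max\{2\gamma|e|,|\vartheta|,\gamma|\tilde y|\}$, this gives (8).

Let $U_1=\int_0^eA(r)r^{-1}\mathrm dr$, so that $e^2\le U_1\le A(e)$. Distinguishing whether or not $|\vartheta+\gamma\tilde y|\le\gamma|e|/2$, we get
$$\dot U_1\le-\tfrac\gamma2A(e)+\tfrac\gamma2a(24|\vartheta+\gamma\tilde y|)\le-\tfrac\gamma2A(e)+C(\rho\vartheta^2+\varepsilon^2).$$
If $PM+M^{\mathrm T}P=-2I$, then $U_2=\tilde\eta^{\mathrm T}P\tilde\eta$ satisfies $\dot U_2\le-|\tilde\eta|^2+C(\vartheta^2+g^2)$. By (8), the function $U=K_1U_1+K_2U_2$ satisfies (9) when $K_2$, and then $K_1$, are large. ∎

## Appendix B: Proof of Theorem 1 ii)

Here $V=\mathbb R^n$ and $\psi=\Psi-\Psi^*$. Use (9), (11), $\dot k\ge0$ and $\vartheta d\le k\vartheta^2/4+d^2/k$. For a large constant $K$, they give
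$$\frac{\mathrm d}{\mathrm dt}\Big(W_0+\frac{KU}k\Big)\le-\frac34k\rho\vartheta^2-\frac Dk+\frac{C_1}k(\rho\vartheta^2+\varepsilon^2).$$
The function $\iota=\max\{C_1/k-k/4,0\}\,\dot k$ is integrable. Hence $W=W_0+KU/k+\int_t^\infty\iota$ is nonnegative and satisfies
$$\dot W\le-\frac{k^2\rho\vartheta^2+D}{2k}+\frac{C_1\varepsilon^2}k. \tag{18}$$
Integrating, and using $k\rho\vartheta^2=k\dot k$, gives $k^2\le C(1+t)$.

Let $T=T_0+2$, with $T_0$ as in Lemma 1. Put $I_l=[lT,(l+1)T]$ and $k_l=k(lT)$, so that $\sum1/k_l=\infty$. Fix a small $\epsilon>0$. Consider only $l$ so large that $C_1\int_{I_l}\varepsilon^2\le\epsilon^2$ and $\int_{lT}^\infty\iota\le\epsilon^2$. Within $I_l$, the function $W$ rises by at most $\epsilon^2/k_l$.

*Case 1:* $\int_{I_l}(k^2\rho\vartheta^2+D)/(2k)\ge2\epsilon^2/k_l$. Then $W$ decreases across $I_l$ by at least $\epsilon^2/k_l$.

*Case 2:* the opposite inequality holds. Then $k_{l+1}^2-k_l^2\le8\epsilon^2/k_l$, so $k\le2k_l$ on $I_l$ and
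$$\int_{I_l}(k^2\rho\vartheta^2+D)\le8\epsilon^2.$$
The $L^2(I_l)$ norms of $\vartheta,\bar\eta,d$, and the variation of $\psi$ on $I_l$, are therefore $O(\epsilon)$ uniformly in $l$. So is $\int_{I_l}k\rho|\vartheta|$, because $\rho|\vartheta|\le C|\vartheta|+\rho\vartheta^2$.

Multiply (10) by $\chi_l\theta$, where $\chi_l(t)=\chi(t-lT)\chi((l+1)T-t)$, and integrate by parts. This yields
$$\Big(\int_{I_l}\chi_l\theta\theta^{\mathrm T}+O(\epsilon)\Big)\psi(lT)=O(\epsilon).$$
By persistent excitation, $\psi=O(\epsilon)$ on $I_l$. At some point of $I_l$ we also have $\vartheta^2+D=O(\epsilon^2)$. Thus $W=O(\epsilon^2)$ at that point and at the end of $I_l$.

Case 1 cannot hold for all large $l$, since $\sum1/k_l=\infty$. After the first occurrence of Case 2, the two cases together keep $W\le C\epsilon^2$. As $\epsilon$ is arbitrary, $\vartheta\to0$ and $\psi\to0$.

Now (9) gives $U\to0$, so $x\to x^\star$, $\bar\eta\to0$ and $d\to0$. Finally, (10) gives $\frac{\mathrm d}{\mathrm dt}(k\vartheta)=-bk(\rho k\vartheta+o(1))$. Hence $k\vartheta\to0$ and $u-u^\star\to0$. ∎

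## Appendix C: Proof of Lemma 5

The proof is an averaging argument in the spirit of [22]. The function $H$ reflects Glover's observation [23] that gradient adaptation with a sinusoidal regressor acts as a resonator.

Write $\partial_xf(x^\star,v(t),w)=(f_1(t),f_2(t))$ and $\mathcal Ke=\ddot e-f_2\dot e-f_1e$. We first show that $\mathcal K$ can be inverted in the mean, with no stability assumption on the plant.

**Lemma 8.** There is a countable set $\mathcal N\subset\mathbb R$ such that, for every $\alpha\notin\mathcal N$, the infimum of $\langle|\mathcal Ke-\mathrm e^{\mathrm j\alpha t}|^2\rangle$ over trigonometric polynomials $e$ is zero.

*Proof.* Write $f_l(t)=\hat f_l(\varpi t)$, where $\hat f_l$ is smooth on a torus $\mathbb T^d$ and the entries of $\varpi$ are rationally independent. Put
$$\partial_\alpha=\varpi\cdot\nabla+\mathrm j\alpha,\qquad \mathcal K_\alpha=\partial_\alpha^2-\hat f_2\partial_\alpha-\hat f_1.$$
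Then $\mathcal K[\mathrm e^{\mathrm j\alpha t}\Phi(\varpi t)]=\mathrm e^{\mathrm j\alpha t}(\mathcal K_\alpha\Phi)(\varpi t)$. By equidistribution, it suffices that $\mathcal K_\alpha$ map the trigonometric polynomials onto a dense subspace of $L^2(\mathbb T^d)$.

If this fails for $\alpha$, there is a nonzero $Y\in L^2(\mathbb T^d)$ with $\int Y\mathcal K_\alpha\Phi=0$ for all smooth $\Phi$. Take
$$\Phi(\zeta)=\int\varphi(t)\mathrm e^{-\mathrm j\alpha t}\,\Xi(\zeta-\varpi t)\,\mathrm dt,\qquad \varphi\in C_c^\infty(\mathbb R),\quad \Xi\in C^\infty(\mathbb T^d).$$
Applying $\partial_\alpha$ replaces $\varphi$ by $\dot\varphi$. Use Fubini's theorem and a countable dense family of test functions $\varphi$. For almost every $\zeta$ and all $\varphi$, this gives
$$\int\mathrm e^{-\mathrm j\alpha t}Y(\zeta+\varpi t)\big[\ddot\varphi-\hat f_2(\zeta+\varpi t)\dot\varphi-\hat f_1(\zeta+\varpi t)\varphi\big]\mathrm dt=0.$$
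So $\mathrm e^{-\mathrm j\alpha t}Y(\zeta+\varpi t)$ is a weak solution of a second-order linear equation that does not depend on $\alpha$. The solution space of that equation has dimension two.

Suppose that density fails for three values of $\alpha$ that are distinct modulo $\varpi\cdot\mathbb Z^d$. The time-averaged Gram matrix of the three solutions on $[0,T]$ converges in $L^1(\mathbb T^d)$ to $\operatorname{diag}(\|Y_l\|_2^2)$. This is immediate when the $Y_l$ are trigonometric polynomials, and follows in general by approximation. Along a subsequence the convergence holds almost everywhere. The three solutions are then linearly independent, which is impossible. Hence density fails on at most two cosets of a countable group. ∎

Fix $Z_0=(\Psi_0,k_0)\in\mathcal A$ and put $\kappa=\rho(0)k_0$. The tangent cone is closed and $F_\omega(Z_0)$ is continuous in $\omega$, so countably many values of $\omega$ may be discarded. We therefore assume that $2\omega\notin\Omega+\Omega$. We also assume that every $\alpha\in\pm\omega+\Omega+\Omega$ satisfies $\alpha\notin\mathcal N$ and $p_{\Psi_0}(\mathrm j\alpha)\ne0$.

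**Step 1. Prescribing the output.** A prescribed $e\in C^3$ determines
$$\nu:=u-u^\star=b^{-1}\big[\ddot e-f(x^\star+(e,\dot e),v,w)+f(x^\star,v,w)\big]. \tag{19}$$
For small $(e,\dot e)$, this equals $b^{-1}\mathcal Ke+O(e^2+\dot e^2)$. The controller equations become
$$\begin{aligned}k\rho(\vartheta)\vartheta&=\psi^{\mathrm T}\theta+\Psi^{\mathrm T}\bar\eta-\nu,&\dot{\bar\eta}&=M\bar\eta+G\nu,\\ \dot\psi&=-(\theta+(I-\Pi)\bar\eta)\vartheta,&\dot Z&=(-\Pi\bar\eta\vartheta,\ \rho\vartheta^2).\end{aligned} \tag{20}$$
While $\varkappa=|Z-Z_0|+|X|+|\nu|$ is small, the first equation has a unique small solution $\vartheta$, which is smooth in the other variables. A solution of (20) is then the exact closed-loop solution for the $C^1$ reference
$$y^r=s^\star+e+(\dot e-\vartheta)/\gamma. \tag{21}$$

Up to errors $O(\varkappa(|X|+|\nu|))$, the first three equations of (20) read
$$\kappa\vartheta=\psi^{\mathrm T}\theta+\Psi_0^{\mathrm T}\bar\eta-\nu,\qquad \dot{\bar\eta}=M\bar\eta+G\nu,\qquad \dot\psi=-\theta\vartheta. \tag{22}$$
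With input $\nu$, this linear cascade is uniformly exponentially stable by Lemma 1. Hence there are $\varkappa_0,\lambda>0$ such that, while $\varkappa\le\varkappa_0$, solutions of (20) satisfy
$$|X(t)|\le C\mathrm e^{-\lambda(t-T)}|X(T)|+C\int_T^t\mathrm e^{-\lambda(t-s)}|\nu(s)|\,\mathrm ds. \tag{23}$$

**Step 2. A particular solution of (22).** Let $\vartheta_1=\sqrt2\cos\omega t$, and let $\psi_1$ be the zero-mean primitive of $-\theta\vartheta_1$. Let $\eta_1$ be the solution of
$$\dot\eta_1=(M+G\Psi_0^{\mathrm T})\eta_1+G(\psi_1^{\mathrm T}\theta-\kappa\vartheta_1)$$
with frequencies in $\pm\omega+\Omega+\Omega$. Put $\nu_1=\Psi_0^{\mathrm T}\eta_1+\psi_1^{\mathrm T}\theta-\kappa\vartheta_1$. Then $X_1=(\eta_1,\psi_1)$, $\vartheta_1$ and $\nu_1$ solve (22).

The coefficient of $\mathrm e^{\mathrm j\omega t}$ in $\psi_1^{\mathrm T}\theta$ is $-H(\mathrm j\omega)/\sqrt2$. Also $\Pi(sI-M-G\Psi_0^{\mathrm T})^{-1}G=B(s)/q_{\Psi_0}(s)$. Consequently,
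$$\big\langle(-\Pi\eta_1\vartheta_1,\ \rho(0)\vartheta_1^2)\big\rangle=F_\omega(Z_0). \tag{24}$$

**Step 3. The continuation.** Fix a small $\tau>0$. By Lemma 8, choose a real trigonometric polynomial $e_1$ with $\langle|b^{-1}\mathcal Ke_1-\nu_1|^2\rangle\le\tau^2$.

Choose a continuation whose limit is within $\tau^2$ of $Z_0$, and denote its output error by $e^\circ$. Let $T\to\infty$ along its sequence (14). Below, $o(1)$ refers to this limit with $\tau$ fixed. By (1), (3) and (14), $e^\circ$ and its first three derivatives are $o(\phi(T))$ on $[T,T+1]$.

Keep this solution up to time $T$. For $t\ge T$, prescribe
$$e=(1-\chi(t-T))e^\circ+\mu e_1,\qquad \mu(t)=c\,\phi(t)\chi(t-T)\chi(T'-t).$$
The constant $c>0$ is fixed below, and $T'$ is chosen so that $\int\mu^2=\tau$. Such a $T'$ exists because $\phi\notin L^2$.

All norms are now taken over $[T,\infty)$. The envelope conditions give
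$$\|\dot\mu\|_2+\|\ddot\mu\|_2+\|\mu^2\|_2=o(1).$$
Integration by parts and uniform approximation then give
$$\int\mu^2F=\tau\langle F\rangle+o(1) \tag{25}$$
for every almost periodic $F$. By (19),
$$\|\nu-\mu\nu_1\|_2\le\tau^{3/2}+o(1). \tag{26}$$

In the rest of the proof, $C$ is independent of $\tau$, $c$ and $T$, and $C_\tau$ is independent of $c$ and $T$. For large $T$, and while $\varkappa\le\varkappa_0$, estimates (23) and (26) bound the $L^2$ norms of $\nu,X,\vartheta$ by $C\sqrt\tau$. Hence $|Z-Z_0|\le C\tau$.

Next, $e$ and its first three derivatives are at most $(C_\tau c+o(1))\phi(t)$ in magnitude. By (19), (20), (23) and $\dot\phi/\phi\to0$, bounds of the same form hold for $\nu,\dot\nu,X,\vartheta,\dot\vartheta$. Thus $\varkappa\le C\tau<\varkappa_0$, and all these estimates hold for every $t\ge T$.

By (21), $\varepsilon\le(C_\tau c+o(1))\phi$. Fix $c$ so that $C_\tau c\le1/2$. Since $y_0^r$ is exponentially convergent, the new reference lies in $y_0^r+\mathcal B_\phi$ for large $T$. It joins the old reference in a $C^1$ manner, because $e$ is $C^3$ across $T$. After $T'$ we have $e=\nu=0$, so it converges exponentially by (23). It is therefore a continuation.

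**Step 4. Its limit.** Subtract $\mu$ times the solution of Step 2 from the solution of (20). The difference satisfies (22) with input $\nu-\mu\nu_1$ and further errors $O(|\dot\mu|+\varkappa(|X|+|\nu|))$. Exponential stability and (26) yield
$$\|X-\mu X_1\|_2+\|\vartheta-\mu\vartheta_1\|_2\le C\tau^{3/2}+o(1).$$
Integrate the last equation of (20), and use the Cauchy–Schwarz inequality, (24) and (25). This gives
$$|Z(\infty)-Z_0-\tau F_\omega(Z_0)|\le C\tau^2+o(1).$$
Hence $\operatorname{dist}(Z_0+\tau F_\omega(Z_0),\mathcal A)\le C\tau^2$, which proves tangency. ∎

## Appendix D: Proof of Lemma 7

Put $\rho_R=\max_{|\vartheta|\le R+1}\rho(\vartheta)$. By Lemma 6, there is a continuation such that, at all late times $T$, the point $(\Psi_0,k_0):=Z(T)$ satisfies
$$|\Psi_0|<C_0\Lambda,\qquad 10<\frac{\Lambda}{b\rho_Rk_0}<20,\qquad\text{where }\Lambda:=G^{\mathrm T}\Psi_0, \tag{27}$$
with $\Lambda$ as large as desired. We first choose this continuation so that $\Lambda$ is large, and then let $T\to\infty$ along (14). The constants $C_1,C_2,C_3$ below depend on $R$, the plant and the design, but not on $\Lambda$ or $T$.

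Modify the reference as follows. On $[T,T+1]$, multiply $\tilde y$ by $1-\chi(t-T)$. For $t\ge T+1$, put $\tilde y=c\phi(T)\dot\chi(t-T-1)$. This is a nonnegative pulse of integral $c\phi(T)$ that ends at $T+2$. For small $c$ and large $T$, the result is a continuation with $\gamma|\tilde y|\le1$ for $t\ge T$.

Define
$$\sigma=x_2+\gamma e=\vartheta+\gamma\tilde y,\qquad \hat\eta=\bar\eta-G\sigma/b,\qquad g_0=g+\gamma\dot y^r/b.$$
Then $\dot e=-\gamma e+\sigma$, $\dot{\hat\eta}=M\hat\eta+MG\sigma/b-Gg_0$, and
$$\dot\sigma=(\Lambda-bk\rho)\sigma+b\gamma k\rho\,\tilde y+b\big[\Psi_0^{\mathrm T}\hat\eta+(\Psi-\Psi_0)^{\mathrm T}\eta+g_0\big]. \tag{28}$$

**Step 1. Growth to level $R$.** Let
$$Y=(e,\hat\eta,\Psi-\Psi_0,k-k_0),\qquad K=4bC_0+1,\qquad \Sigma=\sigma-K|Y|.$$
In the region $|\sigma|\le R$, $|Y|\le R$, we have $|\dot Y|\le C_1(|\sigma|+|Y|+|\tilde y|)$. There the last term of (28) has magnitude at most $bC_0\Lambda|Y|+C_1(|\sigma|+|Y|)$, and $bk\rho\le\Lambda/8$ for large $\Lambda$.

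Put $C_2=(K+1)C_1$. For almost every $t\ge T+1$ at which the solution is in this region,
$$\dot\Sigma\ge\lambda(t)\sigma-(bC_0\Lambda+C_2)|Y|+(b\gamma k\rho-C_2)\tilde y,$$
where $\lambda(t)=\Lambda-bk\rho-C_2\operatorname{sgn}\sigma$. For large $\Lambda$, we have $\lambda(t)\in[\Lambda/2,2\Lambda]$ and
$$\dot\Sigma\ge\lambda(t)\Sigma+\tilde y.$$

By (14) and Gronwall's inequality, $|\sigma|+|Y|$ is $o(\phi(T))$ at time $T+1$ and $O(\phi(T))$ up to time $T+2$. Thus the solution stays in the region until $T+2$, and
$$\Sigma(T+2)\ge c\phi(T)-\mathrm e^{2\Lambda}o(\phi(T))>0.$$
Afterwards $\Sigma$ grows exponentially until the boundary of the region is reached. This happens at a time $t_1$ with $\sigma(t_1)=R$ and $|Y(t_1)|<R/K$.

**Step 2. Displacement of the output.** From now on $\varepsilon=0$ and $\vartheta=\sigma$. Let $\sigma_*$ be the first point beyond $R$ at which $\rho=40\rho_R$, with $\sigma_*=\infty$ if there is none. For $\iota\in(0,1/4]$, let $[t_1,t_2]$ be the maximal interval on which
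$$R\le\sigma\le\min\{\sigma_*,\Lambda\},\qquad \int_{t_1}^t\sigma\le\iota.$$
Its length is at most $\iota$. On it, $|e|\le R+1$ and $\rho\le40\rho_R$. The pointwise bound (8) with $\varepsilon=0$, followed by integration, gives successively
$$|g_0|\le C_3\sigma,\qquad |\hat\eta|\le R/K+C_3\iota,\qquad |\eta|\le C_3\sigma,$$
$$|\Psi-\Psi_0|+|k-k_0|\le2R+C_3\Lambda\iota.$$

Since $bC_0/K<1/4$, we can fix $\iota$ small, independently of $\Lambda$, so that two bounds hold for all large $\Lambda$. The last term of (28) has magnitude at most $\Lambda\sigma/2$, and $bk\rho_R\le\Lambda/4$.

It follows that $\dot\sigma>0$ when $\sigma=R$. When $\sigma=\sigma_*$, (27) gives $bk\rho>2\Lambda$, so $\dot\sigma<0$. Finally, $\dot\sigma\le2\Lambda\sigma$ gives $\sigma\le R+2\Lambda\iota<\Lambda$. The interval can therefore end only with $\int_{t_1}^{t_2}\sigma=\iota$. Then
$$e(t_2)-\mathrm e^{-\gamma(t_2-t_1)}e(t_1)\ge\mathrm e^{-\gamma}\iota.$$
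So $|e|\ge c_R:=\mathrm e^{-\gamma}\iota/2$ at $t_1$ or at $t_2$. ∎
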